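# WHICH SCANS ARE SYMMETRIC? FROM SELECTIVE STATE SPACES TO KERNELS AND RINGS ON COMBINATORIAL COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective scans do not in general commute with relabelings of cells. On a given complex, however, the ordering can be chosen, and only the automorphisms have to be respected. We determine what a scan that respects them can look like. For every transitive symmetry group and every ordering, a symmetric mixing matrix computed with state dimension $s$ is a nested combination of two operations: factorized kernel mixing of rank $O(s^2)$, and scanning around a ring that the group preserves. If the group is primitive and is not cyclic or dihedral, a single kernel suffices. In that case we also treat deep, nonlinear, equivariant scan networks. At every input, their Jacobian is cell-wise plus rank $O(s^2/\varepsilon)$ outside an $\varepsilon$-fraction of the cells. Both rank bounds are independent of the size of the complex, and triangulated tori show that both are optimal up to constants.

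## 1 INTRODUCTION

Selective state-space models mix a sequence in linear time by passing a small state along it (Dao & Gu, 2024; Hwang et al., 2024). The cells of a combinatorial complex do not form a sequence, and CCMamba (Anonymous, 2026) responds with two mixers. CCMamba-S orders the cells of each rank and scans them in both directions. CCMamba-K gives up the scan and multiplies a factorized kernel $\Psi_Q\Psi_K^\top$ entrywise by an index-free mask. That paper exhibits a two-cell scan that is not permutation equivariant, and it leaves open how to design efficient scans that respect topological symmetry.

The two-cell example leaves a lot of room. A canonical labeling of the complex fixes an ordering up to automorphism, so a mixer only needs to commute with the automorphism group. This group is often small: on a regular triangulated torus with $n$ vertices it has order $O(n)$. One might hope that a well-chosen ordering, positional features and depth would give a rich family of symmetric scans. We therefore ask: *If the ordering and all parameters may be tailored to the complex, which symmetric mixers can a scan of small state compute?*

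Two constructions are evident. A low-rank kernel is a scan in every ordering. A local filter on a cycle is a scan that commutes with rotations. We show that nesting these two accounts for everything.

Our contributions are as follows:

- We prove a structure theorem for symmetric scans under an arbitrary transitive group, together with a converse (Theorem 1). Away from rings, symmetry forces a scan into masked kernel form.
- For primitive groups, we extend the reduction to all inputs and to networks of any depth (Theorem 2).
- We show that the kernel ranks $s^2$ and $s^2/\varepsilon$ are optimal and that rings are a necessary exception (Section 5).

## 2 PRELIMINARIES

**Cells and symmetries.** Let $\Omega$ be the set of $n\ge2$ cells of one rank, and let $G\le\mathrm{Sym}(\Omega)$ be induced by automorphisms of the complex. We assume throughout that $G$ is transitive. It is *primitive* if its only invariant partitions are $\{\Omega\}$ and the partition into singletons. It is a *ring group* if it acts by rotations and reflections of some cyclic arrangement of $\Omega$. For $\sigma\ne\tau$, the pairs $\{g\sigma,g\tau\}$ are the edges of an *orbital graph* on $\Omega$. If $G$ is primitive, these graphs are connected, and $\Delta$ denotes their largest diameter.

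**Cut rank.** Each cell has $d$ channels, so a mixer is a real matrix $M$ with $d\times d$ blocks $M_{\sigma\tau}$. It is *cell-wise* if $M_{\sigma\tau}=0$ for $\sigma\neq\tau$. It is *invariant* if it commutes with the permutation matrix $\mathbf P_g$ of each $g\in G$. For $X\subseteq\Omega$, put
$$f_M(X)=\operatorname{rank}M[X,X^c]+\operatorname{rank}M[X^c,X].\tag{1}$$
This function is symmetric and submodular (Oum & Seymour, 2006). All constants below are absolute; in particular, they do not depend on $n$, $d$ or $G$.

**Growth in groups.** We use one deep result, the degree-one case of Corollary 1.11 of Tessera & Tointon (2024).

**Theorem TT.** *There are $c_0>0$ and $m_0\ge1$ with the following property. Let $S$ be a finite symmetric generating set of a group $G$, containing the identity. Suppose $|S^m|\le c_0m^2|S|$ for an integer $m\ge m_0$. Then $G$ has normal subgroups $H\le N$ such that $H\subseteq S^m$, $N/H$ is cyclic, and $[G:N]\le2$.*

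## 3 SYMMETRIC SCANS ON COMBINATORIAL COMPLEXES

### 3.1 Scans and Scan Networks

Fix any ordering of $\Omega$ and an integer $s\ge1$.

**Definition 1.** *A matrix $M$ is an $s$-scan if $f_M(X)\le s$ for every prefix $X$. It is a* symmetric *$s$-scan if it is also invariant. It is a* compatible *$s$-scan if $f_M(gX)\le s$ for every prefix $X$ and every $g\in G$.*

Symmetric scans are compatible. Every $s$-scan is realized by one forward and one backward linear recurrence with position-dependent parameters, each of state dimension at most $s$ (Eidelman & Gohberg, 1999).

A *scan network* is any composition of differentiable cell-wise maps and forward or backward recurrences along the ordering. All its maps may depend on the position and on the complex. Its *total state* is the sum of the state dimensions of its recurrences. This includes any stack of CCMamba-S mixers, with convolution windows counted as state.

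**Proposition 1.** *Let $F$ be a scan network of total state $s$ with $F(\mathbf P_gx)=\mathbf P_gF(x)$ for all $x$ and all $g\in G$. Its Jacobian is a compatible $s$-scan at every input, and a symmetric $s$-scan at every input fixed by $G$.*

The same holds for the mixing matrix $M(x)$ of a bidirectional selective scan that satisfies $M(\mathbf P_gx)\mathbf P_g=\mathbf P_gM(x)$.

### 3.2 Kernels, Rings and Towers

**Definition 2 (Splits).** *Let $M$ be invariant, let $P\subseteq\Omega$ have setwise stabilizer $G_P$, and consider a $G_P$-invariant partition of $P$ into at least two parts.*

- *It is a* kernel split *of width $r$ if some $G_P$-invariant matrix $L$ on $P$, of rank at most $r$, satisfies $L_{\sigma\tau}=M_{\sigma\tau}$ whenever $\sigma,\tau$ lie in different parts.*
- *It is a* ring split *of width $r$ if the parts can be arranged in a cycle, on which $G_P$ acts by rotations and reflections, so that $f_{M[P,P]}(Y)\le r$ for every union $Y$ of consecutive parts.*

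In a ring split, the mixer scans the parts in cyclic order and can start anywhere.

**Definition 3 (Tower).** *A tower for $M$ is a chain of invariant partitions $\mathcal P_0,\dots,\mathcal P_t$, from $\{\Omega\}$ down to the singletons, such that $\mathcal P_j$ induces a kernel split or a ring split of width $r_j$ on each part of $\mathcal P_{j-1}$.*

Each level at least halves the parts, so $t\le\log_2n$. Let the mask $\Lambda_j$ select the pairs of cells first separated by $\mathcal P_j$. Then
$$M=D+\sum_{j=1}^tM^{(j)},\qquad M^{(j)}=\Lambda_j\circ M,\tag{2}$$
with $D$ cell-wise. At a kernel level, factorizing $L$ on each part gives $M^{(j)}=\Lambda_j\circ(\Psi_Q\Psi_K^\top)$ with feature dimension $r_j$. This is the algebraic form of CCMamba-K (Anonymous, 2026, Lemma 2), with a mask determined by invariant partitions.

## 4 ANALYSIS OF SYMMETRIC SCANS

**Theorem 1 (Kernels and rings).** *Let $G$ be transitive.*

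1. *Every symmetric $s$-scan has a tower whose kernel levels have width $O(s^2)$ and whose ring levels have width $O(s^{3/2})$.*
2. *Conversely, an invariant matrix with a tower of widths $r_1,\dots,r_t$ is a $4\sum_jr_j$-scan in some ordering.*

Thus a family of invariant mixers has scans of polylogarithmic state if and only if it has towers of polylogarithmic width. For primitive groups the tower has one level, and we can also handle inputs that have no symmetry.

**Theorem 2 (Reduction to one kernel).** *Let $G$ be primitive. In parts 1 and 2, assume that $G$ is not a ring group.*

1. *Every symmetric $s$-scan equals $D+L$, where $D$ and $L$ are invariant, $D$ is cell-wise, and $\operatorname{rank}L=O(s^2)$.*
2. *For every compatible $s$-scan $M$ and every $\varepsilon\in(0,1)$, there is a set $Y$ of at least $(1-\varepsilon)n$ cells such that $M[Y,Y]$ is cell-wise plus rank $O(s^2/\varepsilon)$.*
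3. *Every compatible $s$-scan is cell-wise plus rank at most $120\,s\Delta\ln(60s\Delta)$.*

By Proposition 1, parts 2 and 3 apply to equivariant scan networks at every input. Part 3 is useful when $\Delta$ is small. For example, $\Delta=1$ for doubly transitive groups, and $\Delta=2$ for the edges of a simplex with at least five vertices.

Part 1 has a spectral consequence. When $d=1$, the matrix $D$ is scalar. So under its hypotheses, a filter $h(\mathcal L)$ of an invariant Laplacian can be an $s$-scan only if $h$ is constant on all but $O(s^2)$ eigenvalues, counted with multiplicity.

The proofs, in Appendix B, cut the complex by $k$ random translates of the first half of the ordering. Removing all interaction between the pieces costs rank only $O(ks)$. If the cuts behave like lines in a plane, they create about $k^2$ pieces, and this gap forces low rank. Slower fragmentation is possible only along a ring.

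## 5 EXAMPLES

We answer three questions with exact examples, all with $d=1$. **RQ1:** Are rings needed? **RQ2:** Is rank $s^2$ needed? **RQ3:** Is the factor $1/\varepsilon$ needed? Each lower bound exhibits an identity submatrix with disjoint row and column sets, which no cell-wise correction can change.

### 5.1 Cycles (RQ1)

The adjacency matrix of the $n$-cycle is a symmetric $4$-scan. Rows $3i$ and columns $3i+1$, for $0\le i<\lfloor n/3\rfloor$, form an identity submatrix. The dihedral group is primitive when $n$ is prime, so ring groups must be excluded in Theorem 2.

### 5.2 The Triangulated Torus (RQ2)

Let $p\ge5$ be prime, so that $\lfloor p/3\rfloor\ge p/5$. Triangulate the torus with vertex set $\mathbb Z_p^2$ and edge directions $\pm(1,0),\pm(0,1),\pm(1,1)$. Let $G$ be generated by the translations, the rotation $(x,y)\mapsto(x-y,x)$, and the reflection $(x,y)\mapsto(y,x)$.

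The reflection preserves only the lines spanned by $(1,1)$ and $(1,-1)$, and the rotation preserves neither. Hence $G$ is primitive. It is not a ring group, since $|G|=12n$.

Order the vertices row by row. A vertex of a prefix that has a neighbor outside it lies in the first row or in the last two rows that the prefix meets. The adjacency matrix is therefore a symmetric $s$-scan with $s=6p$. Rows $(3i,3j)$ and columns $(3i+1,3j)$, for $0\le i,j<\lfloor p/3\rfloor$, form an identity submatrix of size at least $p^2/25=s^2/900$. So the kernel bound in Theorems 1 and 2 is optimal.

### 5.3 Oblique Cycles on the Torus (RQ3)

Keep the same group and ordering, and let $1\le q\le p$. Let $M$ be the adjacency matrix of $q$ disjoint $p$-cycles with step $(1,2)$.

An element of $G$ sends this step to $\pm(1,2)$, $\pm(2,1)$ or $\pm(1,-1)$. Each image cycle therefore visits every row once and moves at most two rows per step, so at most four of its edges leave a prefix. Thus $M$ is a compatible $s$-scan with $s=8q$.

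As in Section 5.1, $M$ has an identity submatrix of size at least $qp/5$. Take $\varepsilon=q/(10p)$. Deleting any $\varepsilon n$ cells leaves an identity submatrix of size at least $qp/10=s^2/(6400\varepsilon)$. Part 2 of Theorem 2 is therefore optimal in $s$ and $\varepsilon$ jointly.

## 6 DISCUSSION

When all cells of a rank are equivalent, a symmetric scan goes beyond nested kernel mixing only along rings. Elsewhere, recurrence saves at most a square root in dimension at each level, and on tori it does save that much.

The use of a single ordering is essential. The torus adjacency matrix needs state $\Omega(p)$ in every ordering, by Theorem 2 and Section 5.2. Yet it is the sum of three $4$-scans, one along each edge direction. This suggests building symmetric state-space layers from several orderings that the automorphisms permute.

## A RELATED WORK

**Equivariant state-space models.** Jeong & Suk (2026) show that a linear coupling that commutes with all permutations has the form $\alpha I+\beta\mathbf 1\mathbf 1^\top$, as in Zaheer et al. (2017). There, symmetry alone forces low rank. For a smaller group the invariant matrices can have $\Theta(n)$ parameters, and our restriction comes from symmetry and small state together. Huang et al. (2024) propose factorized kernels as an equivariant replacement for scans. Hwang et al. (2024) observe that bidirectional scans include low-rank mixers. Theorem 2 is a converse to that inclusion under symmetry.

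**Symmetric structures with small cuts.** The closest earlier theorem that we know is due to DeVos & Mohar (2011). In a vertex-transitive graph of large diameter, a connected set with $k$ boundary vertices and at most half of all vertices has size $O(k^3)$, unless the graph is ring-like. Babai & Szegedy (1992) bound such sets using the diameter. These results count boundary vertices, so they do not constrain dense mixers, whose cuts can have small rank while involving every cell. Our two splits resemble the anemones and daisies of matroid connectivity (Aikin & Oxley, 2008), which classify a given partition of constant connectivity. Here the invariant partition has to be constructed.

**Origins of the tools.** Lemma 1 is a matrix counterpart of Razborov's (1992) theorem that submodular complexity measures are at most linear. The diagonal, non-equivariant case of Lemma 2 is known, with different constants (Marcoux et al., 2012). Our proof uses an argument of Flanders (1962) and the uncrossing of shrunk subspaces (see Ivanyos et al., 2015). Kazhdan & Polishchuk (2021) also correct operators in rank by working with their graphs.

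## B THEORETICAL PROOF

We write $f=f_M$ and $[M,T]=MT-TM$.

### B.1 Jacobians of Scan Networks

*Proof for Proposition 1.* The outputs on a prefix $X$ depend on the inputs in $X^c$ only through the backward states that cross the cut. The outputs on $X^c$ depend on $X$ only through the forward states. By the chain rule, the Jacobian $J(x)$ is an $s$-scan for every $x$. Differentiating the equivariance identity gives $J(\mathbf P_gx)=\mathbf P_gJ(x)\mathbf P_g^\top$, which implies both claims. ∎

### B.2 Cutting a Matrix

The *atoms* of sets $X_1,\dots,X_k$ are the classes of cells that no $X_i$ separates.

**Lemma 1 (Cuts have additive cost).** *Let $r=\sum_if(X_i)$. Then $M=B+L$, where $B$ is block diagonal over the atoms and $\operatorname{rank}L\le2r$. In particular, $f(Y)\le4r$ for every union $Y$ of atoms.*

*Proof.* Let $E$ be the feature space and $V=E\oplus E$. Let $V_X$ consist of the pairs supported on $X$, with coordinate projection $\pi_X$. For a subspace $W\subseteq V$, put
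$$\lambda_W(X)=\dim W-\dim(W\cap V_X)-\dim(W\cap V_{X^c}).$$
The graph $W_0=\{(u,Mu)\}$ satisfies $\lambda_{W_0}=f$.

Define $W^X=\pi_XW\oplus(W\cap V_{X^c})$. This operation preserves dimensions and inclusions, and it fixes each $V_Y$. Hence $(W\cap V_Y)^X\subseteq W^X\cap V_Y$, which gives $\lambda_{W^X}(Y)\le\lambda_W(Y)$ for all $Y$. Also $\lambda_{W^X}(X)=0$. Finally, $W\cap W^X$ contains $(W\cap V_X)\oplus(W\cap V_{X^c})$, so it has codimension at most $\lambda_W(X)$ in $W$.

Set $W_i=W_{i-1}^{X_i}$. Then $W_0\cap W_k$ has codimension at most $r$ in both $W_0$ and $W_k$. Since $\lambda_{W_k}(X_i)=0$ for every $i$, each $\pi_{X_i}$ preserves $W_k$. Therefore $W_k=\bigoplus_P(W_k\cap V_P)$, where $P$ runs over the atoms.

Let $O=\{z:(0,z)\in W_k\}$. The space $0\oplus O$ meets $W_0$ trivially, so $\dim O\le r$. On each atom, choose a linear section $u\mapsto(u,B_Pu)$ of the first projection of $W_k\cap V_P$, and extend $B_P$ linearly to all features on $P$. With $B=\bigoplus B_P$, we have $z-Bu\in O$ for all $(u,z)\in W_k$. So $L=M-B$ maps a subspace of codimension at most $r$ into $O$, and $\operatorname{rank}L\le2r$. ∎

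For a partition $\mathcal P$, let $T$ be the diagonal matrix that equals $t_P$ on the part $P$, where the $t_P$ are independent indeterminates. The *generic commutator* is $K=[M,T]$. Its rank $R$ over $\mathbb R(t)$ is the largest rank attained by real values of the $t_P$.

**Lemma 2 (From commutators to kernels).** *There is a matrix $L$ of rank at most $2R$ such that $M-L$ is block diagonal over $\mathcal P$. If $M$ and $\mathcal P$ are invariant, then $L$ can be taken invariant.*

*Proof.* Call a pair of subspaces $(U,W)$ of $E$ *null* if $w^\top[M,T]u=0$ for all $u\in U$, $w\in W$ and all real values of the $t_P$.

Let $K_0$ be a real commutator of rank $R$. Then $(\ker K_0,\ker K_0^\top)$ is null. Otherwise some real commutator $K_1$ has $w^\top K_1u\ne0$ on this pair. In suitable bases, an $(R+1)$-minor of $K_0+\eta K_1$ then equals $c\eta+O(\eta^2)$ with $c\neq0$, contradicting maximality.

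If $(U,W)$ and $(U',W')$ are null, so are $(U+U',W\cap W')$ and $(U\cap U',W+W')$, and the sum of the four dimensions is unchanged. Hence, among null pairs maximizing $\dim U+\dim W$, there is one whose $U$ contains all the others. Its $W$ is the largest null partner of $U$, so this pair is unique. Its codimensions sum to at most $2R$.

Let $\Pi_P$ be the projection onto the part $P$. Nullity gives $w^\top\Pi_PMu=w^\top M\Pi_Pu$. This number depends only on $\Pi_Pw$ and $\Pi_Pu$, so it defines a bilinear form on $\Pi_PW\times\Pi_PU$. Extend the form by zero on the orthogonal complements to a matrix $D_P$.

Summing over $P$ shows that $L=M-\bigoplus D_P$ vanishes as a bilinear form on $W\times U$. Thus $\operatorname{rank}L\le2R$. The construction of $L$ involves no choices, so it respects every symmetry of $M$ and $\mathcal P$. ∎

### B.3 Random Translates of a Prefix

Let $A$ consist of the first $\lfloor n/2\rfloor$ cells, and let $\alpha=|A|/n\in[1/3,1/2]$. For uniformly random $g\in G$, define
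$$\delta(\sigma,\tau)=\Pr[gA\text{ separates }\sigma\text{ from }\tau].$$
This is an invariant pseudometric. Its mean is $2\alpha(1-\alpha)\ge4/9$, so every cell is at distance at least $4/9$ from some other cell. For an invariant partition $\mathcal P$, put
$$\kappa_k=\frac1n\sum_{\tau\text{ outside the part of }\sigma}(1-\delta(\sigma,\tau))^k.$$
By transitivity, this does not depend on $\sigma$.

**Lemma 3 (Pruning).** *Let $M$ be a compatible $s$-scan and $k\ge1$. Write $R_Y=\operatorname{rank}K[\Omega,Y]$.*

1. *For every $Y\subseteq\Omega$, there is a set $Z$ with $|Z|\le R_Y\kappa_kn$ and $R_{Y\setminus Z}\le4ks$.*
2. *If $M$ is symmetric, then $R\le4ks+R^2\kappa_k$.*

*Proof.* Draw $k$ independent random translates of $A$. Say that two cells *collide* if they lie in the same atom but in different parts of $\mathcal P$. Lemma 1 gives
$$K=[B,T]+[L,T],\qquad\operatorname{rank}[L,T]\le4ks,\tag{3}$$
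where $[B,T]$ is supported on colliding pairs.

Before drawing, fix a row basis of $K[\Omega,Y]$. Its rows belong to at most $R_Y$ cells. Let $Z$ be the set of cells that collide with one of these. Then $\mathbb E|Z|\le R_Y\kappa_kn$, and we choose an outcome that meets this bound. On the basis rows and the columns over $Y\setminus Z$, the matrix $K$ agrees with $[L,T]$. These rows still span the rows of $K[\Omega,Y\setminus Z]$. This proves part 1.

If $M$ is invariant, conjugating $K$ by $\mathbf P_g$ only permutes the indeterminates. Hence every translate of a column basis is a column basis. Take $Z$ from part 1 with $Y=\Omega$. A random translate has on average $R|Z|/n\le R^2\kappa_k$ columns over $Z$, and it always has at most $4ks$ other columns. ∎

Let $\beta(\rho)$ be the fraction of cells within distance $\rho$ of a given cell. Let $\Gamma_\rho$ be the graph joining cells at distance at most $\rho$, and let $\rho_0>0$ be the least $\rho$ for which it is connected.

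From now on, $\mathcal P$ is the partition into components of the graph joining cells at distance less than $\rho_0$. It is invariant and has at least two parts. Cells in different parts are at distance at least $\rho_0$. Since $(1-\delta)^k\le\int_\delta^\infty ke^{-k\rho}\,d\rho$, we get
$$\kappa_k\le\int_{\rho_0}^\infty ke^{-k\rho}\beta(\rho)\,d\rho.\tag{4}$$

### B.4 Large Balls Give a Ring

Put $C_1=1600\max(1/c_0,m_0^2)$ and $\beta_*=\beta(1/20)$.

**Lemma 4.** *Suppose $\beta(\rho)>C_1\rho^2$ for some $\rho\ge\rho_0$. Then $\beta_*\ge\beta(\rho)/(120\rho)$. Moreover, $G$ has normal subgroups $H\le N$ such that $N/H$ is cyclic, $[G:N]\le2$, and $\delta(\sigma,h\sigma)\le1/20$ for all $\sigma\in\Omega$ and $h\in H$.*

*Proof.* Since $\beta\le1$, we have $\rho<1/(40m_0)$. So $m=\lfloor1/(20\rho)\rfloor$ satisfies $m\ge1/(40\rho)>m_0$.

Fix a cell $\sigma_0$ and let $S=\{g:\delta(\sigma_0,g\sigma_0)\le\rho\}$. This set is symmetric and contains the stabilizer of $\sigma_0$. It generates $G$ because $\Gamma_\rho$ is connected. Also
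$$c_0m^2|S|=c_0m^2\beta(\rho)|G|\ge|G|\ge|S^m|.$$
Theorem TT supplies $H$ and $N$. Elements of $H\subseteq S^m$ move $\sigma_0$ by at most $m\rho\le1/20$. By normality, the same bound holds at every cell.

Some cell is at distance at least $4/9>m\rho$ from $\sigma_0$. So $\Gamma_\rho$ has a geodesic $\sigma_0,\sigma_1,\dots$ of length greater than $m$. The balls of radius $\rho$ about the cells $\sigma_{3j}$, for $0\le 3j\le m-1$, are disjoint and lie within distance $m\rho$ of $\sigma_0$. Therefore $\beta_*\ge(m/3)\beta(\rho)$. ∎

**Lemma 5.** *If subgroups $H,N$ as in Lemma 4 exist, then every symmetric $s$-scan has a ring split of $\Omega$ of width $O(b)$, where $b=s/\sqrt{\beta_*}$.*

*Proof.* For a real function $\phi$ on $\Omega$, put
$$\mathrm{TV}(\phi)=\int_{\mathbb R}f(\{\phi>t\})\,dt.$$
This is convex because $f$ is submodular (Lovász, 1983). Since $f$ is symmetric and invariant, $\mathrm{TV}$ is an invariant seminorm that vanishes on constants. For a complex function, define $\mathrm{TV}$ by adding its values on the real and imaginary parts. We have
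$$\mathrm{TV}(\phi\psi)=O(\mathrm{TV}(\phi)+\mathrm{TV}(\psi))\quad\text{when }|\phi|,|\psi|\le1.\tag{5}$$
Indeed, for functions with values in $[0,1]$, the product is the average over $t,t'\in[0,1]$ of the indicators of $\{\phi>t\}\cap\{\psi>t'\}$, and $f(X\cap Y)\le f(X)+f(Y)$. The general case follows by shifting and rescaling real and imaginary parts.

▶ *A large Fourier component.* Use the inner product given by the uniform probability measure on $\Omega$. The function $a=\mathbf 1_A-\alpha$ has mean zero, $2/9\le\|a\|^2\le1/4$, and $\mathrm{TV}(a)\le s$.

Let $\mathsf T$ average over balls of radius $1/20$, and let $\mathsf H$ average over $H$-orbits. These operators are symmetric and stochastic, and they commute with $G$ and with each other. Their product $\mathsf Q$ is supported on pairs at distance at most $1/10$. The quantity $\langle a,(I-\mathsf Q)a\rangle$ is unchanged when $a$ is translated, so averaging over translates gives
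$$\langle a,(I-\mathsf Q)a\rangle=\frac1{2n}\sum_{\sigma,\tau}\mathsf Q_{\sigma\tau}\,\delta(\sigma,\tau)\le\frac1{20}.$$
Thus $\langle a,\mathsf Qa\rangle>1/6$.

For each character $\xi$ of $N/H$, let $a_\xi=\mathbb E_{g\in N}\,\overline{\xi(g)}\,a\circ g$. Then $\mathsf Ha=\sum_\xi a_\xi$, and the terms lie in mutually orthogonal $\mathsf T$-invariant subspaces. The Frobenius norm of $\mathsf T$ is $\beta_*^{-1/2}$. By Cauchy–Schwarz,
$$\frac16<\sum_\xi\langle a_\xi,\mathsf Ta_\xi\rangle\le\beta_*^{-1/2}\Big(\sum_\xi\|a_\xi\|^4\Big)^{1/2}\le\tfrac12\beta_*^{-1/2}\max_\xi\|a_\xi\|.$$
Choose $\xi$ with $\|a_\xi\|\ge\sqrt{\beta_*}/3$, and set $u=a_\xi/\max|a_\xi|$. This function has mean zero and satisfies $u\circ g=\xi(g)u$ for $g\in N$. Since $\mathrm{TV}(a_\xi)\le2s$, we have $\mathrm{TV}(u)\le6b$.

▶ *A map to the circle.* We construct a function $v$ of mean zero with $|v|\equiv1$ and $\mathrm{TV}(v)=O(b)$, such that each $v\circ g$, for $g\in G$, is a scalar multiple of $v$ or of $\bar v$.

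If $N=G$, take $v=u$. Otherwise choose $\theta\notin N$ and put $u'=u\circ\theta$. Under $N$, the function $u'$ transforms by the character $\xi'(g)=\xi(\theta g\theta^{-1})$. Also $u'\circ\theta=\xi(\theta^2)u$.

Suppose $\xi'=\xi$, and choose $\omega$ with $\omega^2=\xi(\theta^2)$. The functions $u\pm\bar\omega u'$ have mean zero and are eigenfunctions of all of $G$, so each has constant modulus. They sum to $2u$, so one of them has modulus at least $1$. Normalize it to get $v$.

Suppose $\xi'\ne\xi$, and put $w_1=|u|^2-|u'|^2$ and $w_2=u\overline{u'}$. The function $w_1$ is $N$-invariant, and $w_1\circ\theta=-w_1$. The function $w_2$ transforms by a nontrivial character of $N$, and $w_2\circ\theta=\overline{\xi(\theta^2)}\,\overline{w_2}$. Hence both have mean zero and constant modulus. Since
$$w_1^2+4|w_2|^2=(|u|^2+|u'|^2)^2$$
and $\max|u|=1$, one of them has modulus at least $1/4$. Normalize it to get $v$, and apply (5).

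▶ *One balanced arc of small cut rank.* The fibers of $v$ have equal size and are arranged around the unit circle. The group acts on this cycle by rotations and reflections. Call a union of consecutive fibers an *arc*.

Choose $\phi\in\{\operatorname{Re}v,\operatorname{Im}v\}$ with $\mathbb E\phi^2\ge1/2$. Each set $\{\phi>t\}$ is an arc; let $\alpha_t$ be its density. As $\phi$ has mean zero and $|\phi|\le1$,
$$\int_{-1}^12\alpha_t(1-\alpha_t)\,dt=\mathbb E_{\sigma,\tau}|\phi(\sigma)-\phi(\tau)|\ge\mathbb E|\phi|\ge\frac12.$$
The values of $t$ with $\alpha_t\notin[1/16,15/16]$ contribute at most $1/4$. The integrand is at most $1/2$, so the other values have measure at least $1/2$. One of them has $f(\{\phi>t\})\le2\,\mathrm{TV}(\phi)$. Taking a complement if necessary, we obtain an arc $X$ with $n/16\le|X|\le n/2$ and $f(X)=O(b)$.

▶ *All arcs.* Cut the cycle at the ends of all translates of $X$. This gives an invariant, cyclically arranged partition with at least two parts. Let $Y$ be a proper nonempty union of consecutive parts.

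A minimal cover of $\Omega$ by translates of $X$ covers each cell at most twice, so it has at most $32$ members. For each end of $Y$, add a translate that has an end there. Consider the atoms of these at most $34$ arcs.

Each atom lies in a covering arc. All the arcs have the same length, at most half the cycle, so each meets that covering arc in an initial or final segment. Every atom is therefore an arc, and no atom passes through an end of $Y$. Thus $Y$ is a union of atoms, and Lemma 1 gives $f(Y)\le136f(X)=O(b)$. ∎

### B.5 The Main Theorems

*Proof for Theorem 1.* **Part 1.** We first find one split of $\Omega$.

Suppose $\beta(\rho)\le C_1\rho^2+\rho/(64s)$ for all $\rho\ge\rho_0$. By (4),
$$\kappa_k\le\frac{2C_1}{k^2}+\frac1{64sk}.$$
If $R\ge8s$, take $k=\lfloor R/(8s)\rfloor\ge R/(16s)$. Part 2 of Lemma 3 gives
$$R\le R/2+512C_1s^2+R/4.$$
Hence $R\le2048C_1s^2$, and this also holds when $R<8s$. By Lemma 2, $\mathcal P$ is a kernel split of width $O(s^2)$.

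Otherwise some $\rho\ge\rho_0$ has $\beta(\rho)>C_1\rho^2+\rho/(64s)$. Lemma 4 applies and gives $\beta_*\ge1/(7680s)$. Lemma 5 then gives a ring split of width $O(s^{3/2})$.

Now let $P$ be a part with at least two cells. The group $G_P$ is transitive on $P$. Taking submatrices does not increase rank, so $M[P,P]$ is a symmetric $s$-scan in the induced ordering, with the same $s$. Split $P$ as above and transport the split to the other parts by $G$. This is well defined because the split is $G_P$-invariant. Repeating gives the tower.

**Part 2.** List the cells depth first, following the cyclic order at ring levels. Fix a prefix $X$ and a level $j$. At most one part $P\in\mathcal P_{j-1}$ meets both $X$ and $X^c$, and only this part contributes to $f_{M^{(j)}}(X)$.

Let $X_0$ be the union of the children of $P$ contained in $X$, and $X_1$ the union of those contained in $X^c$. At most one child remains, and $M^{(j)}$ vanishes within it. Therefore
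$$f_{M^{(j)}}(X)\le f_{M[P,P]}(X_0)+f_{M[P,P]}(X_1)\le4r_j.$$
Sum over $j$ using (2). ∎

*Proof for Theorem 2.* By primitivity, $\mathcal P$ consists of singletons.

**Part 1.** The tower of Theorem 1 has one level. It is a kernel level because $G$ is not a ring group.

**Part 2.** We claim that $\beta(\rho)\le C_1\rho^2$ for all $\rho\ge\rho_0$. Otherwise take $H$ and $N$ from Lemma 4. The orbits of $H$ have diameter at most $1/20$, so $H$ is intransitive. Nontrivial normal subgroups of a primitive group are transitive, so $H$ is trivial and $N$ is cyclic.

If $N$ is trivial, then $n=2$. If not, $N$ is transitive and abelian, hence regular. Each of its nontrivial subgroups is normal in $G$, hence transitive, so $n$ is prime. A point stabilizer has order at most two and acts on $N\cong\mathbb Z_n$ by automorphisms, hence by $\pm1$. In both cases $G$ is a ring group, a contradiction.

By (4), we now have $\kappa_k\le2C_1/k^2$. Put $R_*=1024C_1s^2/\varepsilon$ and start from $Y=\Omega$. While $R_Y>R_*$, apply part 1 of Lemma 3 with $k=\lfloor R_Y/(8s)\rfloor$ and delete $Z$. Each step deletes at most $512C_1s^2n/R_Y$ cells and at least halves $R_Y$. Summing the geometric series, at most $1024C_1s^2n/R_*=\varepsilon n$ cells are deleted in total.

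At the end, the generic commutator $K[Y,Y]$ of $M[Y,Y]$ has rank at most $R_*$. Apply Lemma 2.

**Part 3.** All edges of an orbital graph have the same $\delta$-length, and some pair of cells is at distance at least $4/9$. Hence $\delta(\sigma,\tau)\ge4/(9\Delta)$ whenever $\sigma\ne\tau$.

We may assume $R\ge1$. Fix a nonsingular $R\times R$ submatrix of $K$. In (3), the expected number of its entries over colliding pairs is at most $R^2e^{-4k/(9\Delta)}$. The rank of a matrix is at most its number of nonzero entries, so
$$R\le4ks+R^2e^{-4k/(9\Delta)}.$$
Taking $k=\lceil\frac94\Delta\ln(2R)\rceil$ gives $R\le8ks\le30s\Delta\ln(2R)$.

The inequality $x\le c\ln x$ implies $x\le2c\ln c$, because $\ln x\le x/(2c)+\ln(2c)-1$. With $x=2R$ and $c=60s\Delta$, this gives $2R\le120s\Delta\ln(60s\Delta)$. Lemma 2 completes the proof. ∎

## C LIMITATIONS AND FUTURE WORK

**Limitations.** The results concern exact symmetry of the within-rank mixer, with one ordering that does not depend on the input features. They do not constrain incidence lifting or inter-rank fusion. For an intransitive group they apply within each orbit, but not between orbits. Parts 2 and 3 of Theorem 2 factorize the Jacobian separately at each input, and the factors may depend on the whole input. The constants inherited from Theorem TT are ineffective; part 3 of Theorem 2 does not use that theorem.

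**Future work.** We do not know whether the height of the tower can be bounded in terms of $s$ alone while keeping its widths polynomial in $s$. We also do not know whether ring width $O(s)$ suffices, or whether the logarithm in part 3 of Theorem 2 is needed.
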